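\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\title{Sharp MINRES iteration counts for the Stokes equations with piecewise smooth, high-contrast viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Taylor--Hood approximation of the Stokes problem with variable viscosity $\mu$, solved by MINRES with the block diagonal preconditioner built on the $\mu^{-1}$-weighted mass matrix. We assume that $\log\mu$ has piecewise $C^2$ norm (in $2d$) or piecewise $C^4$ norm (in $3d$) at most $t$, and that the mesh fits the pieces and has size at most $1/t$. The condition number can be exponentially large in $t$. We prove that, in exact arithmetic and for a fixed tolerance, the worst-case number of iterations is nevertheless $O(t)$ in $2d$ and $O(t^{3/2})$ in $3d$. Both orders are attained on fine meshes of the unit square and cube, and the dependence on the tolerance is determined as well. For a viscosity $K^\phi$ with a fixed profile $\phi$ of this regularity, the bounds read $O(\log K)$ and $O(\log^{3/2}K)$. The main tool is a mesh independent bound for the sum of the logarithms of the outlying eigenvalues of the preconditioned Schur complement.
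\end{abstract}

\section{Introduction}
In models of mantle convection and of other creeping flows, the viscosity depends exponentially on a field such as the temperature, and it ranges over many orders of magnitude. The linear problem to be solved is
\begin{equation}\label{stokes}
-\nabla\cdot(\mu\nabla u)+\nabla p=g,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. A mixed finite element method and its standard preconditioner give the matrices
\begin{equation}\label{blocks}
\mathcal A_h=\begin{bmatrix}A_h&B_h^T\\ B_h&0\end{bmatrix},\qquad
\mathcal B_h=\begin{bmatrix}A_h&0\\0&M_h\end{bmatrix}^{-1},
\end{equation}
where the $\mu^{-1}$-weighted pressure mass matrix $M_h$ stands in for the Schur complement $S_h=B_hA_h^{-1}B_h^T$.

The existing theory for \eqref{blocks} concerns extreme eigenvalues. Olshanskii and Reusken \cite{OR} obtain bounds that are uniform in the jump for a two-phase problem. Grinevich and Olshanskii \cite{GO} treat smooth $\mu$, with bounds that are independent of $h$ but depend on the variation of $\mu$. The bounds for the weighted BFBT alternative \cite{RSG} also depend on $\mu$. For \eqref{blocks} this dependence cannot be removed. If $\mu=K^\phi$ has two separate low-viscosity regions, the condition number of $\mathcal B_h\mathcal A_h$ grows like a power of $K$, and so does the iteration bound derived from it.

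Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano \cite[Example 1]{F} observe that the number of MINRES iterations grows far more slowly than the condition number. With the aim of reaching sharp convergence estimates, they compute the generalized locally Toeplitz (GLT) symbols of the blocks of $\mathcal A_h$. The present paper takes up their question of how many iterations are really needed.

\subsection*{Weyl distributions and outliers}
The symbol of the stiffness block in \cite{F} is $\mu$ times a fixed matrix-valued function, and that of $B_h$ does not contain $\mu$. The viscosity therefore cancels when one forms the symbol of $M_h^{-1}S_h$. This suggests that the effect of the contrast lies in the outliers, which a Weyl distribution does not record.

It is classical that finitely many small eigenvalues delay a Krylov method only through their logarithms \cite{AL}. This has been exploited for diffusion problems with piecewise constant coefficients, where the number of outliers stays bounded \cite{GH,XZ}. In our setting the outliers can become more numerous as the contrast grows, because valleys and boundary layers of the viscosity behave like thin channels. One must control their number and their size together, with no nondegeneracy assumption on the critical points of $\mu$.

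We do so for viscosities whose logarithm is piecewise $C^2$ ($d=2$) or piecewise $C^4$ ($d=3$), with norm at most $t$, on fitted meshes with $h\le 1/t$. For a fixed tolerance, the worst-case iteration count is $O(t^{d/2})$, and this order is attained on the unit square and cube. Thus the logarithmic law suggested by a single outlier holds in the plane and fails in space. We are not aware of an earlier bound for this class of viscosities that is polylogarithmic in the contrast.

Several ingredients have close antecedents. Determinants were used to measure the convergence of conjugate gradients by Kaporin \cite{Ka}. The relation between sublevel sets and exponentially small eigenvalues is known for Witten Laplacians, for a fixed potential in the low temperature limit \cite{MS,LNV}. Bounds for the topology of sublevel sets go back to Kronrod and Yomdin \cite{Kr,Yo}; see also \cite{BP}. Sums of local Ne\v cas inequalities over Whitney cubes are used in \cite{XXG} for constant viscosity in narrow domains. Our lower bound compares the density of the eigenvalues with that of Chebyshev nodes, an idea due to Beckermann and Kuijlaars \cite{BK}.

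Section \ref{s2} gives the setting and the statements, and Section \ref{s3} collects the tools. The upper bounds are proved in Section \ref{s4} and the lower bounds in Section \ref{s5}. Section \ref{s6} lists open problems.

\section{Methodology and notation}\label{s2}
We make the following assumptions, in which $t\ge1$ and derivative tensors carry the Euclidean norm.
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item $\Omega$ is a bounded connected Lipschitz polytope, split into one or finitely many fixed Lipschitz polytopes $\Omega_i$. The simplicial meshes are conforming, shape regular and fitted to the splitting. Every simplex in $\Omega_i$ has a vertex in the interior of $\Omega_i$.
\item $\mu=e^\psi$, where on each $\overline\Omega_i$ the function $\psi$ is of class $C^{2d-2}$ and $|D^j\psi|\le t$ for $0\le j\le 2d-2$. We write $\mu\in\mathcal V_t$.
\item The largest element diameter satisfies $h\le 1/t$.
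\end{enumerate}
The criss-cross meshes of \cite{F} satisfy (H1). Jumps between subdomains are allowed. For $\mu=K^\phi$ with fixed $\phi$, the parameter $t$ is a constant multiple of $\log K$.

Let $V_h\times Q_h$ be the $\mathbb P_2$-$\mathbb P_1$ Taylor--Hood pair. The matrices $A_h$ and $M_h$ are assembled with the piecewise constant function $\mu_h$ given by the values of $\mu$ at the barycentres. By (H3), $e^{-1}\le\mu_h/\mu\le e$. The quadratic forms of $S_h$ and $M_h$ are
\[
s_h(q)=\sup_{v\in V_h}\frac{(q,\dv v)^2}{\int\mu_h|\nabla v|^2},\qquad \|q\|_M^2=\int\mu_h^{-1}q^2 .
\]
We denote the eigenvalues of $M_h^{-1}S_h$ by $0=\lambda_0<\lambda_1\le\lambda_2\le\dots\le d$. Apart from $0$ and $1$, the eigenvalues of $\mathcal B_h\mathcal A_h$ are the roots of
\begin{equation}\label{roots}
z^2-z=\lambda_j,\qquad j\ge1 .
\end{equation}

For $0<\eps\le\frac12$, let $k_h(\mu,\eps)$ be the least number of steps after which preconditioned MINRES, in exact arithmetic, has reduced the $\mathcal B_h$-norm of the residual by the factor $\eps$, for every consistent right-hand side and every initial guess. The polynomial min-max bound is attained for symmetric matrices \cite{GG}. Hence $k_h(\mu,\eps)$ is the least degree of a polynomial $P$ with $P(0)=1$ and $|P|\le\eps$ on the nonzero spectrum of $\mathcal B_h\mathcal A_h$.

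Unless stated otherwise, the positive constants $c,C$ depend only on the subdomains and on the shape regularity. We write $a\asymp b$ for $ca\le b\le Ca$, and $\log^+=\max(\log,0)$.

\begin{theorem}[Iteration counts]\label{main}
Put $\tau=t+\log(1/\eps)$, $\mathcal K_2=\tau$ and $\mathcal K_3=\tau+t\sqrt\tau$.
\begin{enumerate}[label=\rm(\roman*)]
\item Under {\rm(H1)--(H3)}, $k_h(\mu,\eps)\le C\mathcal K_d$.
\item Let $\Omega=(0,1)^d$. There are absolute constants $t_0,c$ such that, for all $t\ge t_0$ and $0<\eps\le\frac12$, some $\mu\in\mathcal V_t\cap C^\infty(\overline\Omega)$ satisfies
\[
\liminf_{h\to0}k_h(\mu,\eps)\ge c\,\mathcal K_d .
\]
\item Let $\Omega=(0,1)^d$, and let $\phi\in C^2(\overline\Omega)$ have a disconnected sublevel set $\{\phi\le s\}$. There are $t_0,c$, depending on $\phi$, such that $\mu=e^{t\phi}$ satisfies, for $t\ge t_0$,
\[
\limsup_{h\to0}\lambda_1\le e^{-ct},\qquad \liminf_{h\to0}k_h(\mu,\eps)\ge c\tau .
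\]
\end{enumerate}
The limits are taken along any family of meshes satisfying {\rm(H1)}.
\end{theorem}

On the square, (i) and (iii) give $k_h(K^\phi,\eps)\asymp\log(K/\eps)$ for every such profile, for large $K$ and fine meshes. In (ii) with $d=3$, the profile $t^{-1}\log\mu$ depends on $t$ and $\eps$, but stays bounded in $C^4$. Part (i) rests on the following estimate.

\begin{theorem}[Outliers]\label{out}
Under {\rm(H1)--(H3)}, for $1\le L\le\sqrt t$,
\[
\sum_{j\ge1}\log^+\frac{c}{L^2\lambda_j}\le C\bigl(t+(t/L)^{d-1}\bigr).
\]
\end{theorem}

For $d=2$ and $L=1$, the product of all the eigenvalues $\lambda_j<c/e$, $j\geq 1$, is thus at least $e^{-Ct}$. A single one of them can already be as small as $e^{-ct}$.

The proofs proceed as follows.
\begin{enumerate}
\item We bound $s_h$ from below by a weighted graph Laplacian on cubes adapted to $\psi$.
\item We eliminate the cubes from which $\psi$ descends steeply, and count the others.
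\item We estimate the remaining determinant along a minimal spanning tree, whose cost is controlled by the sublevel sets of $\psi$.
\item For the lower bound in $3d$, we construct many closely spaced boundary layer modes.
\end{enumerate}

\section{Spectral analysis tools}\label{s3}
\subsection{Residual polynomials}
The first lemma is a variant of the estimates in \cite{AL}.

\begin{lemma}\label{polyup}
Let $x_j\in(0,1]$ be finitely many points, $0<\delta\le1$ and $\mathcal L=\sum_j\log^+(\delta/x_j)$. There is a polynomial $p$ of degree at most $C\delta^{-1/2}(\mathcal L+\log(1/\eps))$ with $p(0)=1$ and $|p(x_j)|\le\eps$ for all $j$.
\end{lemma}
\begin{proof}
Let $n=\lceil\delta^{-1/2}\rceil$. The formula $F(\sin^2\theta)=\sin^2(n\theta)/(n\sin\theta)^2$ defines a polynomial of degree $n-1$ with $F(0)=1$ and $0\le F(x)\le\min(1,\delta/x)$ on $[0,1]$. If $x_j<\delta/e$, then $(1-x/x_j)F(x)$ vanishes at $x_j$ and has modulus at most $\delta/x_j$ on $[0,1]$. There are at most $\mathcal L$ such points, and the product of these polynomials is bounded by $e^{\mathcal L}$. Multiply it by the Chebyshev polynomial of $[\delta/e,1]$, normalized at $0$, of the least degree for which its modulus on that interval is at most $\eps e^{-\mathcal L}$.
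\end{proof}

\begin{lemma}\label{polylow}
Let $M,J,k$ be positive integers with $J\le M/5$ and $k\le M/700$. Let $p$ have degree at most $k$. Suppose that for each integer $j\in[J,M]$ there is $\theta_j$ with $|\theta_j-j/M|\le1/(4M)$ and $|p(\sin^2\theta_j)|\le\eps$. Then $R(x)=(1-x)^{20k}p(x)$ satisfies $\|R\|:=\max_{[0,1]}|R|\le2\cdot33^J\eps$.
\end{lemma}
\begin{proof}
By the extremal growth of Chebyshev polynomials,
\[
\max_{[0,1]}|p|\le62^k\max_{[0,1/16]}|p|\le62^k(16/15)^{20k}\|R\| .
\]
On $[\frac14,1]$ this gives $|R|\le(62\cdot0.8^{20})^k\|R\|\le0.72\,\|R\|$. Hence $G(\theta)=R(\sin^2\theta)$ attains its maximum modulus at some $\theta_*\in[0,\pi/6]$.

Interpolate $G$ at the $J$ consecutive nodes $\theta_j$ starting from $j=\lceil M\theta_*\rceil+J$. They lie within $3J/M$ of $\theta_*$, and $|\theta_i-\theta_j|\ge|i-j|/(2M)$. The interpolant at $\theta_*$ is therefore bounded by
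\[
\eps\sum_{i=0}^{J-1}\frac{(6J)^{J-1}}{i!\,(J-1-i)!}=\eps\,\frac{(12J)^{J-1}}{(J-1)!}\le33^J\eps .
\]
Since $G$ is a trigonometric polynomial of degree at most $42k$, Bernstein's inequality bounds the interpolation error by $\|R\|(126kJ/M)^J/J!\le\|R\|(126ek/M)^J\le\|R\|/2$.
\end{proof}

\subsection{Weighted stability of the Taylor--Hood pair}
We use Verf\"urth's argument \cite{Ve} with weights.

\begin{lemma}\label{fortin}
Assume {\rm(H1)}, and let the values of $\mu_h$ on touching simplices of the same $\Omega_i$ have ratio at most $C$. If $q\in Q_h$ and $v|_{\Omega_i}\in H^1_0(\Omega_i)^d$ for all $i$, then
\[
(q,\dv v)^2\le C\,s_h(q)\int\mu_h|\nabla v|^2 .
\]
\end{lemma}
\begin{proof}
Let $\mu_T$ and $h_T$ be the viscosity and the diameter of a simplex $T$, and put $Y=\sum_T\mu_T^{-1}h_T^2\|\nabla q\|_T^2$. Consider the edges $e$ with an endpoint interior to some $\Omega_i$. Let $\mathbf t_e$ be a unit tangent, $b_e$ the product of the hat functions of the endpoints, and $\mu_e$ an adjacent value of $\mu_h$. The derivative $\partial_eq=\mathbf t_e\cdot\nabla q$ is constant on the support of $b_e$, so
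\[
w=-\sum_e\mu_e^{-1}|e|^2(\partial_eq)\,b_e\mathbf t_e\in V_h .
\]
Each simplex has $d$ such edges issuing from one vertex. Thus $(q,\dv w)=-(\nabla q,w)\ge cY$, while $\int\mu_h|\nabla w|^2\le CY$. It follows that $Y\le Cs_h(q)$.

Let $v_h$ be the Scott--Zhang interpolant \cite{SZ} of $v$, taken on each $\Omega_i$ with zero boundary values. Its local estimates give
\begin{equation}\label{sz}
\sum_T\mu_T\bigl(\|\nabla v_h\|_T^2+h_T^{-2}\|v-v_h\|_T^2\bigr)\le C\int\mu_h|\nabla v|^2 .
\end{equation}
Now apply the Cauchy--Schwarz inequality to $(q,\dv v)=(q,\dv v_h)-(\nabla q,v-v_h)$.
\end{proof}

We also need Bogovski\u\i's theorem \cite[Section III.3]{Ga}. On a bounded connected Lipschitz domain $D$, every $f\in L^2(D)$ of mean zero equals $\dv v$ for some $v\in H^1_0(D)^d$ with $\|\nabla v\|\le C_D\|f\|$. For convex $D$, the constant is controlled by the ratio of the diameter to the inradius. Together with Lemma \ref{fortin} for unit viscosity and a single subdomain, this gives the usual inf-sup condition. Hence
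\begin{equation}\label{crude}
\lambda_1\ge c\min\mu_h/\max\mu_h ,
\end{equation}
which is at least $ce^{-2t}$ under (H2).

\subsection{Components of sublevel sets}
Let $I=[0,1]^d$, and let $N_\psi(s)$ be the number of connected components of $\{x\in I:\psi(x)\le s\}$. The next lemma is essentially due to Kronrod and Yomdin \cite{Kr,Yo}. We include a proof in the form that we need.

\begin{lemma}\label{kron}
Let $\psi\in C^{2d-2}(I)$ with $|D^j\psi|\le t$ for $0\le j\le2d-2$. On $[\min\psi,\max\psi]$, the function $N_\psi$ is bounded almost everywhere by a function of integral at most $Ct$.
\end{lemma}
\begin{proof}
By Sard's theorem we may assume that $s$ is a regular value of the restriction of $\psi$ to each open face of $I$, including the interior and the vertices.

Let $d=2$. Each component of $\{\psi\le s\}$ contains a component of $\{\psi=s\}$, which is a closed curve or an arc ending on $\partial I$. A closed curve has total absolute curvature at least $2\pi$, and the curvature is at most $|D^2\psi|/|\nabla\psi|$. Hence
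\[
N_\psi(s)\le\frac1{2\pi}\int_{\{\psi=s\}}\frac{|D^2\psi|}{|\nabla\psi|}+\#\{x\in\partial I:\psi(x)=s\}.
\]
By the coarea formula, the right-hand side has integral at most $\int_I|D^2\psi|+\int_{\partial I}|\nabla\psi|\le5t$.

Let $d=3$. As $s$ is regular, each component $U$ has positive depth $s-\min_U\psi$. This depth lies in $(a,2a]$ for some $a=2^{-j}t$, $j\ge0$. Fix $a$, and cut $I$ into at most $C(t/a)^{3/4}$ cubes $Q$, on each of which $\psi$ is within $a/2$ of a cubic polynomial $P_Q$. Call a \emph{piece} any connected component of the critical set of $P_Q$ restricted to an open face of $Q$. These sets are semialgebraic of bounded complexity. So each $Q$ has at most $C$ pieces, and $P_Q$ is constant on each of them \cite{BPR}.

Let $U$ have depth in $(a,2a]$, and let $x\in Q$ minimize $\psi$ on $U$. The component of $Q\cap\{P_Q\le s-a/2\}$ through $x$ lies in $U$. The minimum $v$ of $P_Q$ on it satisfies $s-5a/2\le v<s-a/2$, and is a local minimum of $P_Q|_Q$. Thus $U$ contains a piece of value $v$, and $s\in[v,v+5a/2]$. Distinct components contain distinct pieces. The number of components with depth in $(a,2a]$ is therefore bounded by a sum of indicator functions of total integral at most $Ca(t/a)^{3/4}$. The sum over $a$ is at most $Ct$.
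\end{proof}

\section{The outliers and the upper bounds}\label{s4}
\subsection{The multiscale structure of the viscosity}
In this subsection $\psi$ is as in Lemma \ref{kron}, and all constants are absolute. For $R\subset I$ we put
\[
\Var_R(q)=\min_{a\in\mathbb R}\int_R|q-a|^2e^{-\psi}.
\]

\begin{proposition}\label{cube}
There is $L_0\ge1$ with the following property. Let $L_0\le L\le L_0\sqrt t$ and $\Gamma=t+(t/L)^{d-1}$. There is a finite family $\mathcal R$ of boxes in $I$, with bounded aspect ratios and bounded overlap, on each of which $\psi$ oscillates by at most $1$. There are also linear functionals $\xi_1,\dots,\xi_N$ on $L^2(I)$, with $N\le C\Gamma$, such that, for $\mathcal E=\sum_{R\in\mathcal R}\Var_R$:
\begin{enumerate}[label=\rm(\alph*)]
\item for all $q$,
\[
\xi_1(q)^2\le\int_Iq^2e^{-\psi}\le CL^2\mathcal E(q)+2\sum_{i=1}^N\xi_i(q)^2 ;
\]
\item for $i\ge2$ there are indices $\pi(i)<i$ and numbers $\vartheta_i$ and $a_i\ge0$, with $\vartheta_i^2\le e^{a_i}$ and $\sum_{i\ge2}a_i\le C\Gamma$, such that for all $q$,
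\[
|\xi_i(q)-\vartheta_i\xi_{\pi(i)}(q)|^2\le CL^2e^{a_i}\mathcal E(q).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: adapted cubes.} Define
\[
\beta=\begin{cases}t^{1/2},&d=2,\\ (|D^2\psi|+t^{2/3})^{1/2},&d=3,\end{cases}
\qquad \omega=\frac{|\nabla\psi|}L+\beta .
\]
Then $1\le\beta\le\sqrt{2t}$, $|D^2\psi|\le\beta^2$, and $|\nabla\beta|\le\beta^2/2$ almost everywhere. Hence $1/\beta$ is $\frac12$-Lipschitz and $1/\omega$ is $2$-Lipschitz.

Partition $I$ into the maximal closed dyadic cubes $Q$ whose side $\ell=\ell_Q$ satisfies $100\ell\le\min_Q1/\omega$. The cube $I$ itself fails this test, and so does the parent of each $Q$. On the box $Q^*=5Q\cap I$, where $5Q$ is the concentric dilate, the Lipschitz bound then gives
\begin{equation}\label{whit}
90\ell\le1/\omega\le220\ell .
\end{equation}
Write $Q\sim Q'$ for distinct cubes that touch. By \eqref{whit}, their sides differ by a factor of at most $2$. So $Q$ has at most $56$ neighbours, they lie in $Q^*$, and together with $Q$ they cover $2Q\cap I$. The boxes $Q^*$ have bounded overlap.

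Let $x_Q$ be the centre of $Q$ and $g_Q=\nabla\psi(x_Q)$. On $Q^*$ we have $\ell^2|D^2\psi|\le90^{-2}$ and
\begin{equation}\label{aff}
\ell|\nabla\psi|\le L/90,\qquad \ell|\nabla\psi-g_Q|\le1,\qquad |\psi(x)-\psi(x_Q)-g_Q\cdot(x-x_Q)|\le1 .
\end{equation}
Put $\psi_Q=\min_Q\psi$, $m_Q=\int_Qe^{-\psi}$ and $\Psi_Q=-\log m_Q$. By \eqref{aff},
\[
m_Q\asymp e^{-\psi_Q}\prod_{k=1}^d\bigl(|g_{Q,k}|+\ell_Q^{-1}\bigr)^{-1},
\]
and the products are comparable for neighbours. Thus, with $C_0$ independent of $L$,
\begin{equation}\label{entropy}
|(\Psi_Q-\Psi_{Q'})-(\psi_Q-\psi_{Q'})|\le C_0\qquad\text{for }Q\sim Q' .
\end{equation}

\emph{Step 2: a graph Laplacian.} Cut each $Q^*$ into $n^d$ equal boxes, with $n=\lceil L\rceil$. Let $\mathcal R$ consist of the unions of two such boxes of the same $Q^*$ that share a face. The stated properties of $\mathcal R$ follow from Step 1.

For weights $w_1\ge\dots\ge w_n>0$, the Cauchy--Schwarz inequality gives
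\[
\sum_iw_i(z_i-z_1)^2\le n^2\sum_{j<n}w_{j+1}(z_{j+1}-z_j)^2 .
\]
Variance is subadditive for product measures. Hence a Poincar\'e inequality with constant $n^2$ holds on $\{1,\dots,n\}^d$ for every product of monotone weights. By \eqref{aff}, $e^{-\psi}$ is comparable to such a product on the small boxes of $Q^*$. Apply the inequality to the averages of $q$ on the small boxes, and add the variances inside them. We find that $\Var_{Q^*}(q)$ is at most $CL^2$ times the sum of $\Var_R(q)$ over the boxes $R$ coming from $Q^*$.

Let $q_Q=m_Q^{-1}\int_Qqe^{-\psi}$, and define
\[
\mathcal D(q)=\sum_{Q\sim Q'}\min(m_Q,m_{Q'})\,(q_Q-q_{Q'})^2 .
\]
Each term is at most $2\Var_{Q^*}(q)$. Therefore
\begin{equation}\label{graph}
\sum_Q\Var_Q(q)+\mathcal D(q)\le CL^2\mathcal E(q).
\end{equation}

\emph{Step 3: descent.} Set $C_1=2C_0+13$ and $L_0=440C_1$. Call $Q$ \emph{regular} if it does not meet $\partial I$ and $\ell|g_Q|\ge C_1$, and \emph{singular} otherwise.

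If $Q$ is regular, start from a minimizer of $\psi$ in $Q$ and move a distance $\ell/2$ in the direction $-g_Q$. We stay in $2Q\subset I$, and by \eqref{aff} the function $\psi$ decreases by at least $C_0+6$. By \eqref{entropy}, we can thus select a neighbour $Q^-$ with
\begin{equation}\label{drop}
6\le\Psi_Q-\Psi_{Q^-}\le2(\psi_Q-\psi_{Q^-}).
\end{equation}
In particular $m_Q\le e^{-6}m_{Q^-}$, so
\[
\sum_{Q\text{ regular}}m_Qq_Q^2\le2\mathcal D(q)+112e^{-6}\sum_Qm_Qq_Q^2 .
\]
Since $112e^{-6}<\frac12$, we obtain
\begin{equation}\label{hardy}
\sum_Qm_Qq_Q^2\le4\mathcal D(q)+2\sum_{Q\text{ singular}}m_Qq_Q^2 .
\end{equation}
Let $Q_1,\dots,Q_N$ be the singular cubes, in an order fixed in Step 5, and put $\xi_i(q)=m_{Q_i}^{1/2}q_{Q_i}$. As $\int_Qq^2e^{-\psi}=\Var_Q(q)+m_Qq_Q^2$, assertion (a) follows from \eqref{graph} and \eqref{hardy}.

Iterating $Q\mapsto Q^-$ leads from any cube $Q$ to a singular cube $\widehat Q$. The masses grow geometrically along the way, so
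\begin{equation}\label{path}
|q_Q-q_{\widehat Q}|\le2\bigl(\mathcal D(q)/m_Q\bigr)^{1/2},\qquad
0\le\Psi_Q-\Psi_{\widehat Q}\le2(\psi_Q-\psi_{\widehat Q}).
\end{equation}

\emph{Step 4: the number of singular cubes.} Since $L\le L_0\sqrt t$, we have $\omega\le Ct/L$. By \eqref{whit}, at most $C(t/L)^{d-1}$ cubes meet $\partial I$. For any other singular cube,
\[
|g_Q|\le220C_1\,\omega(x_Q)\le\tfrac12|g_Q|+\tfrac12L_0\beta(x_Q),
\]
whence $\omega(x_Q)\le2\beta(x_Q)$. It follows that $\beta\asymp1/\ell$ and $|\nabla\psi|\le C\beta$ on $Q$. The number of these cubes is therefore at most
\begin{equation}\label{count}
C\int_{\{|\nabla\psi|\le C\beta\}}\beta^d .
\end{equation}
For $d=2$ this is at most $Ct$. For $d=3$, the region where $|D^2\psi|\le t^{2/3}$ contributes at most $Ct$. At every other point, some entry of the Hessian satisfies $|\partial_i\partial_j\psi|\ge\beta^2/6$.

Fix $i,j$, and let $f$ be the restriction of $\partial_j\psi$ to a unit segment of $I$ in the $i$th direction. Then $|f'|,|f''|\le t$. By Fubini's theorem it suffices to show that
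\[
\int_E|f'|^{3/2}\le Ct,\qquad E=\{|f|\le C|f'|^{1/2},\ |f'|\ge\tfrac16\}.
\]
For $x\in E$ put $b=|f'(x)|$, and let $U_x$ be the open interval of length $b/t\le1$ centred at $x$. On $U_x\cap[0,1]$ we have $b/2\le|f'|\le3b/2$, so $f$ is monotone there and $|E\cap U_x|\le Cb^{-1/2}$. Hence $\int_{E\cap U_x}|f'|^{3/2}\le Cb=Ct|U_x|$. Cover the compact set $E$ by finitely many of these intervals, with overlap at most two, and sum. Thus \eqref{count} is at most $Ct$, and $N\le C\Gamma$.

\emph{Step 5: a spanning tree.} Form a connected multigraph $G$ on the singular cubes. Each pair $Q\sim Q'$ contributes an edge joining $\widehat Q$ to $\widehat{Q'}$, of \emph{height} $\hgt=\max(\psi_Q,\psi_{Q'})$. Let $G_s$ consist of the vertices with $\psi_Q\le s$ and the edges of height at most $s$. It is a subgraph by \eqref{path}.

The cubes that meet a given component of $\{\psi\le s\}$ form a connected family for the relation $\sim$, and they all have $\psi_Q\le s$. Their images $\widehat Q$ thus lie in one component of $G_s$. Every vertex of $G_s$ arises in this way, so $G_s$ has at most $N_\psi(s)$ components.

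Build a spanning tree of $G$ by Kruskal's algorithm: add the edges in order of height, omitting those that close a cycle. Its edges of height at most $s$ form a maximal forest of $G_s$. Take as root a cube $Q_1$ with $\psi_{Q_1}=\min\psi$, which is singular by \eqref{drop}. Number the vertices so that the parent $Q_{\pi(i)}$ of $Q_i$ has $\pi(i)<i$, and let $e_i$ be the tree edge between them. For $s\ge\min\psi$, the difference
\[
\#\{i\ge2:\psi_{Q_i}\le s\}-\#\{i\ge2:\hgt(e_i)\le s\}
\]
equals the number of components of $G_s$ minus one. It vanishes outside $[\min\psi,\max\psi]$. Integrating in $s$ and using Lemma \ref{kron}, we get
\begin{equation}\label{tree}
\sum_{i\ge2}\bigl(\hgt(e_i)-\psi_{Q_i}\bigr)\le Ct .
\end{equation}

Let $e_i$ come from $Q\sim Q'$, with $\widehat Q=Q_i$ and $\widehat{Q'}=Q_{\pi(i)}$. Define
\[
a_i=\max(\Psi_Q,\Psi_{Q'})-\Psi_{Q_i}\ge0,\qquad \vartheta_i=(m_{Q_i}/m_{Q_{\pi(i)}})^{1/2}.
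\]
By \eqref{path}, $\vartheta_i^2\le e^{a_i}$. Passing from $Q_i$ to $Q_{\pi(i)}$ through $Q$ and $Q'$, we also find
\[
|\xi_i(q)-\vartheta_i\xi_{\pi(i)}(q)|^2=m_{Q_i}|q_{Q_i}-q_{Q_{\pi(i)}}|^2\le25e^{a_i}\mathcal D(q).
\]
Finally, \eqref{entropy} and \eqref{path} give
\[
a_i\le C_0+(\psi_{Q'}-\psi_Q)_++2(\psi_Q-\psi_{Q_i})\le C_0+2\bigl(\hgt(e_i)-\psi_{Q_i}\bigr).
\]
Assertion (b) follows from \eqref{graph}, \eqref{tree} and Step 4.
\end{proof}

\subsection{Spectral analysis of $M_h^{-1}S_h$}
\begin{proof}[Proof of Theorem \ref{out}]
Fix a triangulation of each $\Omega_i$, independent of the mesh. Split each of its simplices into $d+1$ parts, according to the largest barycentric coordinate. If the vertices are $p_0,\dots,p_d$, the part at $p_0$ is the image of $I$ under
\[
\Phi(y)=\frac{p_0+\sum_ky_kp_k}{1+\sum_ky_k}.
\]
This projective map is a smooth diffeomorphism and sends boxes to convex sets. Apply Proposition \ref{cube} to each of the finitely many functions $\psi\circ\Phi$, with a constant multiple of $t$ in place of $t$ and with $L_0L$ in place of $L$. For $q\in Q_h$, let $\mathcal E(q)$ now denote the sum of the resulting forms, evaluated at $q\circ\Phi$. Collect all the functionals in one list $(\xi_i)$, which has one root for each part.

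We claim that
\begin{equation}\label{Es}
\mathcal E(q)\le Cs_h(q),\qquad q\in Q_h .
\end{equation}
Each set $D=\Phi(R)$ is convex, has a bounded ratio of diameter to inradius, and lies in one subdomain. On $D$, the function $\mu_h$ is comparable to a constant $\mu_D$. Let $\bar q_D$ be the mean of $q$ on $D$, and solve $\dv v_D=(q-\bar q_D)/\mu_D$ in $H^1_0(D)^d$ by Bogovski\u\i's theorem. For $v=\sum_Dv_D$, the bounded overlap gives
\[
X:=(q,\dv v)=\sum_D\mu_D^{-1}\|q-\bar q_D\|_D^2\asymp\mathcal E(q),\qquad \int\mu_h|\nabla v|^2\le CX .
\]
Lemma \ref{fortin} applies by (H3). It yields $X^2\le Cs_h(q)X$, which proves \eqref{Es}.

Let $W\subset Q_h$ be the $M_h$-orthogonal complement of the constants, with the norm $s_h^{1/2}$. By (a) and \eqref{Es},
\[
\|q\|_M^2\le C_2\Bigl(L^2s_h(q)+\sum_i\xi_i(q)^2\Bigr),\qquad q\in W .
\]
Let $\mathbf G$ be the Gram matrix of the $\xi_i$ in the dual space $W^*$. Denote its eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$, continued by zeros. The min-max principle gives $1/\lambda_j\le C_2(L^2+\gamma_j)$. Hence
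\[
\sum_{j\ge1}\log^+\frac1{C_2L^2\lambda_j}\le\log\det(\mathbf I+L^{-2}\mathbf G).
\]
Let $\mathbf U$ be the unit lower triangular matrix whose only off-diagonal entries are $\mathbf U_{i,\pi(i)}=-\vartheta_i$. Since $\det\mathbf U=1$, Hadamard's inequality bounds the determinant by the product of the diagonal entries of $\mathbf U(\mathbf I+L^{-2}\mathbf G)\mathbf U^T$. If $i$ is not a root, (b) and \eqref{Es} show that the entry is
\[
1+\vartheta_i^2+L^{-2}\|\xi_i-\vartheta_i\xi_{\pi(i)}\|_{W^*}^2\le Ce^{a_i}.
\]
For each of the boundedly many roots, the entry is at most $1+C/\lambda_1\le Ce^{2t}$, by (a) and \eqref{crude}. The bounds on $N$ and $\sum a_i$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Apply Lemma \ref{polyup} to the points $\lambda_j/d$, with $\delta=c/(dL^2)$ and tolerance $\eps/3$. By \eqref{roots}, the polynomial $P(z)=(1-z)\,p((z^2-z)/d)$ has $P(0)=1$ and $|P|\le\eps$ on the nonzero spectrum of $\mathcal B_h\mathcal A_h$. Theorem \ref{out} thus gives
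\[
k_h(\mu,\eps)\le CL\bigl(\tau+(t/L)^{d-1}\bigr),\qquad 1\le L\le\sqrt t .
\]
Take $L=1$ if $d=2$, and $L=\max(1,t/\sqrt\tau)$ if $d=3$.
\end{proof}

\begin{remark}
Part (i) remains true when $A_h$ and $M_h$ are replaced in $\mathcal B_h$ by spectrally equivalent matrices, with $C$ depending on the equivalence constants. Let $\bar A,\bar B$ be the blocks of the symmetrically preconditioned matrix. Its eigenvalues are bounded, and the positive ones are at least $\alpha=\lambda_{\min}(\bar A)\ge c$. By Sylvester's law of inertia, the number of its eigenvalues below $-x<0$ equals the number of eigenvalues of $\bar B(\bar A+x)^{-1}\bar B^T$ above $x$. Hence the negative eigenvalues $z_j$, ordered by modulus, satisfy $|z_j|\ge c\lambda_j$. It remains to apply Lemma \ref{polyup} in the variable $z(z-\alpha/2)/C$.

The upper bounds also hold for the form $\int2\mu|\nabla_sv|^2$ with the symmetric gradient, because $(\dv v)^2/d\le|\nabla_sv|^2\le|\nabla v|^2$.
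\end{remark}

\begin{example}[The stiff strip of \cite{F}]
On $(-1,1)^2$, let $\mu=K\ge1$ for $|x_1|<w$ and $\mu=1$ for $|x_1|>w'$, with $\mu$ linear in between. Here $0<w\le w'<1$ are fixed. For $w=w'$, Theorem \ref{main}(i) applies. For $w<w'$, the derivatives of $\log\mu$ are not $O(\log K)$, but monotonicity can replace smoothness. We show that
\[
k_h(\mu,\eps)\le C\log(K/\eps)
\]
on quasi-uniform meshes that satisfy (H1) for the three strips cut out by $|x_1|=w'$.

Let $\tilde\mu=\mu(\max(|x_1|-h,0))$ in the middle strip, and $\tilde\mu=1$ outside it. Then $\tilde\mu\asymp\mu_h$, and $\tilde\mu$ is nonincreasing in $|x_1|$. On each half $\pm x_1>0$, use Bogovski\u\i's integral operator $f\mapsto v$ based on a ball in the outer strip. It is bounded from $L^2$ to $H^1_0$. For $a\le w'$, the values of $v$ on $\{|x_1|<a\}$ depend only on the values of $f$ there. Thus $\|\nabla v\|\le C\|f\|$ in $L^2$ of every superlevel set of $\tilde\mu$. Integration over the levels gives $\int\mu_h|\nabla v|^2\le C\int\mu_hf^2$.

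The proof of Lemma \ref{fortin} applies to this $v$. Indeed, \eqref{sz} holds strip by strip if the Scott--Zhang averages for interior nodes on $|x_1|=w'$ are taken along these lines. Choosing $f=q/\mu_h$, we get $s_h(q)\ge c\|q\|_M^2$ whenever $q/\mu_h$ has mean zero on both halves. Hence $\lambda_2\ge c$. Since $\lambda_1\ge c/K$ by \eqref{crude}, Lemma \ref{polyup} gives the claim.
\end{example}

\section{Sharpness of the iteration counts}\label{s5}
\subsection{The limit operator}
Let $\Omega=(0,1)^d$ and $\psi\in C^2(\overline\Omega)$. Put
\[
D_i=\partial_i-\tfrac12\partial_i\psi,\qquad A=\sum_iD_i^*D_i,\qquad Bw=\sum_iD_iw_i,\qquad \mathcal S=BA^{-1}B^* ,
\]
where $A$ acts componentwise on $H^1_0(\Omega)^d$. The substitutions $q=\mu^{1/2}f$ and $v=\mu^{-1/2}w$ show that
\[
(\mathcal Sf,f)=\sup_{v\in H^1_0(\Omega)^d}\frac{(q,\dv v)^2}{\int\mu|\nabla v|^2},\qquad \|f\|^2=\int\mu^{-1}q^2 .
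\]
Thus $\mathcal S$ is the continuous counterpart of $M_h^{-1}S_h$. Zero is a simple isolated eigenvalue, corresponding to constant $q$.

By Rellich's theorem, $\mathcal S$ is a compact perturbation of the operator obtained for $\psi=0$. On the square and on the cube, the essential spectrum of that operator contains $[\frac12-\frac1\pi,\frac12+\frac1\pi]$ \cite[Theorems 3.3 and 4.1]{CCDL}. Therefore the set
\[
\Sigma=\{x>0:x+x^2\in\spec\mathcal S\}
\]
contains an interval that does not depend on $\psi$.

\begin{lemma}\label{limit}
Every nonzero $\lambda\in\spec\mathcal S$ is a limit of eigenvalues of $M_h^{-1}S_h$ as $h\to0$. If $k=\liminf_{h\to0}k_h(\mu,\eps)$ is finite, some polynomial $p$ of degree at most $k$ has $p(0)=1$ and $|p|\le\eps$ on $\Sigma$.
\end{lemma}
\begin{proof}
Take a unit vector $f$ with $\|(\mathcal S-\lambda)f\|<\eta$, and choose $q_h\in Q_h$ converging to $\mu^{1/2}f$ in $L^2$. Since $\mu_h\to\mu$ uniformly and the Galerkin method converges, $M_h^{-1}S_hq_h\to\mu^{1/2}\mathcal Sf$ in $L^2$. For small $h$, the $M_h$-selfadjoint operator $M_h^{-1}S_h$ thus has an eigenvalue within $2\eta$ of $\lambda$.

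By \eqref{roots}, every point of $-\Sigma$ is then a limit of nonzero eigenvalues of $\mathcal B_h\mathcal A_h$. Along a subsequence there are admissible polynomials $P_h$ of degree at most $k$. They are bounded at points converging to $k+1$ distinct limits, so a further subsequence converges to a polynomial $P$. Take $p(x)=P(-x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Write $\{\phi\le s\}=Z_0\cup Z_1$ with disjoint nonempty compact sets. Choose $q\in C_c^\infty(\mathbb R^d)$ equal to $0$ near $Z_0$ and to $1$ near $Z_1$. Cover the support of $\nabla q$ by a finite union $U$ of open balls whose closures avoid $Z_0\cup Z_1$. Then $\phi\ge s+\gamma$ on $U\cap\Omega$, for some $\gamma>0$.

For a component $U'$ of $U$, the field $F=1_{U'}\nabla q$ is smooth, curl free and compactly supported. It has mean zero, since for $j\ne i$,
\[
\int F_i=-\int x_j\partial_jF_i=-\int x_j\partial_iF_j=0 .
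\]
Extend $v\in H^1_0(\Omega)^d$ by zero, and use the Poincar\'e inequality on each $U'$. This gives
\[
(q,\dv v)^2\le C\int_{U\cap\Omega}|\nabla v|^2\le Ce^{-t(s+\gamma)}\int\mu|\nabla v|^2 .
\]
On the other hand, $\min_a\int\mu^{-1}|q-a|^2\ge ce^{-t(s+\gamma/2)}$. Hence $\spec\mathcal S$ meets $(0,Ce^{-\gamma t/2}]$, and $\Sigma$ contains a point $x_*\le Ce^{-\gamma t/2}$. Lemma \ref{limit} gives the assertion on $\lambda_1$.

The polynomial $p$ of that lemma is bounded by $\eps$ on a fixed interval, so $|p'|\le C^k\eps$ on $[0,1]$. Therefore $\frac12\le|p(0)-p(x_*)|\le C^k\eps x_*$, which gives $k\ge c\tau$ for large $t$.
\end{proof}

With $\phi=\frac12x_1(1-x_1)$, this also proves part (ii) when $d=2$, and when $d=3$ and $\tau\ge t^2$.

\subsection{Boundary layer modes in three dimensions}
Where the viscosity grows like $e^{tx_3}$ away from a wall, the fluid near the wall forms a channel of width $1/t$. We need the modes of this channel to fill an interval densely. A count of eigenvalues would not suffice, since they could cluster. We therefore trap the modes in harmonic wells, where they can be computed.

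On the half-line $z>0$, let $D=\partial_z-\frac12$, and let $H=D^*D=-\partial_z^2+\frac14$ with the Dirichlet condition. For small parameters $y_1,y_2,\eta_1,\eta_2$ and $y=y_1+y_2$, define on $L^2(0,\infty)$
\begin{equation}\label{model}
\mathsf S=y_1(H+y+\eta_2)^{-1}+y_2(H+y+\eta_1)^{-1}+D(H+y+\eta_1+\eta_2)^{-1}D^* .
\end{equation}

\begin{lemma}\label{mode}
For real parameters in a fixed neighbourhood of zero, $\mathsf S$ has a real eigenvalue $\Lambda(y_1,y_2,\eta_1,\eta_2)$ that depends analytically on them, with the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\eta_1=\eta_2=\eta$, then $\Lambda=\Lambda_\eta(y)$ depends only on $\eta$ and $y$, with $\Lambda_\eta(0)=0$ and $\frac12\le\Lambda_\eta'\le2$.
\item There is a unit eigenfunction $F$ with $\|e^{z/4}F\|\le C$. For $|\zeta|\le\frac18$, the functions $(H+\zeta)^{-1}F$ and $(H+\zeta)^{-1}D^*F$ are bounded in $e^{-z/4}H^1_0$.
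\end{enumerate}
\end{lemma}
\begin{proof}
At the origin, $\mathsf S=D(D^*D)^{-1}D^*$ is the orthogonal projection onto $(\ker D^*)^\perp$. This kernel is spanned by the unit vector $F_0=e^{-z/2}$.

The form of $e^{z/4}He^{-z/4}$ has real part $\|w'\|^2+\frac3{16}\|w\|^2$. Hence $(H+\zeta)^{-1}:e^{-z/4}H^{-1}\to e^{-z/4}H^1_0$ is bounded and analytic for $|\zeta|\le\frac18$. So $\mathsf S$ is an analytic family of bounded operators on $e^{-z/4}L^2$. At the origin it equals $1-(\cdot,F_0)F_0$, which has the simple isolated eigenvalue $0$. Analytic perturbation theory \cite[Chapter VII]{Kato} gives $\Lambda$ and (b). The eigenvalue is real because $\mathsf S$ is selfadjoint on $L^2$.

If $y_1=y_2=0$, then $\mathsf SF_0=0$, so $\Lambda_\eta(0)=0$. Since $D^*F_0=0$ and $H^{-1}F_0=ze^{-z/2}$, we have $\Lambda_0'(0)=(H^{-1}F_0,F_0)=1$. Assertion (a) follows by continuity.
\end{proof}

The operator \eqref{model} arises as follows. On the half-space $x_3>0$, take
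\begin{equation}\label{well}
\psi=tx_3+\tfrac12(s_1x_1^2+s_2x_2^2),\qquad s_i=t^2\eta_i>0 .
\end{equation}
For $i=1,2$, the normalized Hermite functions $e_n(x_i)$ of $-\partial_i^2+s_i^2x_i^2/4$ satisfy
\[
D_ie_n=-\sqrt{s_i(n+1)}\,e_{n+1},\qquad D_i^*e_n=-\sqrt{s_in}\,e_{n-1}.
\]
Consider the products
\begin{equation}\label{prod}
f=e_{n_1}(x_1)\,e_{n_2}(x_2)\,t^{1/2}F(tx_3),\qquad y_i=\eta_in_i .
\end{equation}
The operator $A$ acts on the vertical factors of $D_1^*f$, $D_2^*f$ and $D_3^*f$ as $t^2$ times $H+y+\eta_2$, $H+y+\eta_1$ and $H+y+\eta_1+\eta_2$, respectively. Hence $BA^{-1}B^*$ acts on $F$ as $\mathsf S$. With $F$ from Lemma \ref{mode}, we obtain a solution on the half-space of
\begin{equation}\label{exact}
Aw=B^*f,\qquad Bw=\Lambda f,\qquad w|_{x_3=0}=0 .
\end{equation}

\begin{proposition}\label{dense}
Let $\Omega=(0,1)^3$. There are absolute constants $b\in(0,\frac12)$ and $C$ with the following property. For all sufficiently large $t$ and all $\delta\in[t^{-3/2},b]$, there is a smooth $\mu\in\mathcal V_{Ct}$ such that $\spec\mathcal S$ meets $(0,e^{-t/4}]$ and
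\begin{equation}\label{density}
\operatorname{dist}(\lambda,\spec\mathcal S)\le Ct^{-2}\sqrt{\lambda/\delta}\qquad\text{for }\delta\le\lambda\le2b .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the viscosity.} We use one well for each $\nu=4^j\delta\le2b$, $j\ge0$. Its parameters are
\[
r=\frac{\max\{(\delta/\nu)^{1/4},\nu^{1/6}\}}{2000},\quad N=\lfloor rt\sqrt\nu\rfloor,\quad \kappa=\frac\nu{2N^2},\quad \eta_1=N\kappa,\quad\eta_2=(N+1)\kappa .
\]
With $s_i=t^2\eta_i$, they satisfy
\begin{equation}\label{par}
N\ge ct^{1/4},\qquad s_i\asymp\frac{t\sqrt\nu}r,\qquad \frac N{s_i}\le2r^2,\qquad \kappa\le\frac C{r^2t^2}\le Ct^{-2}\sqrt{\nu/\delta}.
\end{equation}
Summing two geometric series gives $\sum_\nu100r\le\frac12$. We can therefore place disjoint squares of half-side $50r$ in $(0,1)^2$, one for each $\nu$.

In coordinates centred at such a square, let $\Theta$ be $\frac12(s_1x_1^2+s_2x_2^2)$ times a rescaled nonnegative cutoff, supported in the square and equal to $1$ on the concentric square of half-side $40r$. Put $\Theta=0$ elsewhere. Then $|D^j\Theta|\le Ct\sqrt\nu\,r^{1-j}$, which is at most $Ct$ for $j\le4$ because $r^3\ge c\sqrt\nu$. We take $b$ so small that $0\le\Theta\le t/6$ and that Lemma \ref{mode} applies to all the parameters below.

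Fix a smooth $\phi_0$ on $[0,1]$, symmetric about $\frac12$, with $\phi_0(z)=z$ on $[0,\frac13]$ and $\phi_0\ge\frac13$ on $[\frac13,\frac23]$. Set
\[
\psi=t\phi_0(x_3)+\Theta(x_1,x_2).
\]

\emph{Step 2: the small spectral point.} On the slab $\Pi=\{\frac13<x_3<\frac23\}$, Friedrichs' inequality in the direction $x_1$ gives
\begin{equation}\label{slab}
\int_\Pi|v|^2\le e^{-t/3}\int\mu|\nabla v|^2,\qquad v\in H^1_0(\Omega)^3 .
\end{equation}
Let $q(x_3)$ be smooth, equal to $0$ below $\Pi$ and to $1$ above it. Then $(q,\dv v)^2\le C\int_\Pi|v|^2$. Moreover $\min_a\int\mu^{-1}|q-a|^2\ge c/t$, since $\Theta$ vanishes on at least half of the square. Hence $\spec\mathcal S$ meets $(0,Cte^{-t/3}]$.

We also record that
\begin{equation}\label{bottom}
\int_{\{x_3<1/6\}}\mu|v|^2\le C\int\mu|\nabla v|^2 .
\end{equation}
To see this, integrate $\partial_3v$ from a point below $x_3=\frac16$ up to a point of $\Pi$, and average over the endpoint. Along this segment $\mu$ is at least its initial value, which controls the gradient term. The initial value is at most $e^{t/3}$, so \eqref{slab} controls the endpoint term.

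\emph{Step 3: the model eigenvalues.} Let $\lambda\in[\nu,4\nu]$. By Lemma \ref{mode}(a), $\lambda=\Lambda_{\eta_1}(\bar y)$ for some $\bar y\in[\nu/2,8\nu]=[N^2\kappa,16N^2\kappa]$. Every integer from $N^2$ on is a combination of $N$ and $N+1$ with nonnegative integer coefficients. We can thus write
\[
\lfloor\bar y/\kappa\rfloor=Nn_1+(N+1)n_2,\qquad 0\le n_i\le16N .
\]
With $y_i=\eta_in_i$ we have $|y_1+y_2-\bar y|\le\kappa$, and also $\eta_2-\eta_1=\kappa$. Hence the eigenvalue $\Lambda$ in \eqref{exact} satisfies $|\Lambda-\lambda|\le C\kappa$.

\emph{Step 4: localization.} The three-term recurrence for the Hermite functions and \eqref{par} give, for $n\le16N+1$,
\[
\|x_i^Ne_n\|\le\bigl(2\sqrt{(n+N)/s_i}\bigr)^N\le(12r)^N .
\]
So $e_n$ has norm at most $3^{-N}$ on $\{|x_i|\ge36r\}$. The derivative of $e_n$ is a combination of $e_{n\pm1}$. Together with Lemma \ref{mode}(b), this shows that the functions $f$, $w$ and $\nabla w$ from \eqref{prod} and \eqref{exact} have $L^2$ norm at most $t^Ce^{-ct^{1/4}}$ outside the box $\{|x_1|,|x_2|\le36r,\ x_3\le\frac1{12}\}$.

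Let $\chi$ be a cutoff equal to $1$ on this box and supported in $\{|x_1|,|x_2|\le40r,\ x_3\le\frac16\}$. There $\psi$ coincides with \eqref{well}. By \eqref{exact},
\[
g:=B^*(\chi f)-A(\chi w)=2(\nabla\chi\cdot\nabla)w+(\Delta\chi)w-f\nabla\chi ,
\]
and on $\Omega$,
\[
(\mathcal S-\Lambda)(\chi f)=BA^{-1}g+w\cdot\nabla\chi .
\]
As $g$ is supported in $\{x_3\le\frac16\}$, inequality \eqref{bottom} gives $\|BA^{-1}g\|\le C\|g\|$. The first two derivatives of $\chi$ are bounded by a power of $t$. Thus $\|(\mathcal S-\Lambda)(\chi f)\|\le t^Ce^{-ct^{1/4}}$, while $\|\chi f\|\ge\frac12$. For large $t$, $\Lambda$ is therefore within $t^{-2}$ of $\spec\mathcal S$. Step 3 and \eqref{par} now give \eqref{density}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
It suffices to find $\mu\in\mathcal V_{Ct}$, because replacing $t$ by $t/C$ changes $\mathcal K_d$ by a bounded factor. The remaining case is $d=3$ and $\tau\le t^2$. With small absolute constants $c_1,c_2$, set
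\[
\delta=c_1\tau/t^2,\qquad M=\lfloor c_2t^2\sqrt\delta\rfloor,\qquad J=\lceil2M\sqrt{\delta/b}\,\rceil .
\]
For small $c_1$ and large $t$ we have $\delta\in[t^{-3/2},b]$, $J\le M/5$ and $J\le Cc_1\tau+1$. Take $\mu$ from Proposition \ref{dense}.

For $J\le j\le M$, the point $x=b\sin^2(j/M)$ lies in $[\delta,b]$. Apply \eqref{density} to $\lambda=x+x^2$. We obtain $x'\ge0$ with $x'+x'^2\in\spec\mathcal S$ and
\[
|\sqrt{x'}-\sqrt x|\le\frac{|x'-x|}{\sqrt x}\le\frac C{t^2\sqrt\delta}\le\frac{Cc_2}M .
\]
Fix $c_2$, independently of $c_1$, so small that $x'=b\sin^2\theta_j$ with $|\theta_j-j/M|\le1/(4M)$. In particular $x'\in\Sigma$.

Suppose that $k=\liminf k_h(\mu,\eps)\le M/700$, and take $p$ from Lemma \ref{limit}. By Lemma \ref{polylow}, the polynomial $R(x)=(1-x)^{20k}p(bx)$ is bounded by $2\cdot33^J\eps$ on $[0,1]$. There is $x_*\in\Sigma$ with $x_*\le e^{-t/4}$. Since $R(0)=1$ and $|R(x_*/b)|\le\frac12$, Markov's inequality gives
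\[
\tfrac12\le Ck^2x_*\,33^J\eps\le Ct^4e^{-\tau/4}\,33^J .
\]
Choose $c_1$ so small that $33^J\le33e^{\tau/8}$. As $\tau\ge t$, the last inequality fails for large $t$. Hence $k>M/700\ge ct\sqrt\tau\ge c\,\mathcal K_3/2$.
\end{proof}

\section{Conclusions}\label{s6}
For piecewise smooth viscosities resolved by the mesh, we have determined the order of the worst-case MINRES iteration count with the standard preconditioner, jointly in the size of $\log\mu$ and in the tolerance. The contrast acts through outliers whose number is bounded independently of $h$, so a Weyl distribution cannot detect them. The following questions remain open.
\begin{itemize}
\item The three-dimensional lower bound uses a profile that varies with $t$ and $\eps$. We do not know whether one fixed profile attains the order $t^{3/2}$, nor what the order is for a generic profile.
\item The fourth derivatives of $\psi$ enter only through Lemma \ref{kron}. The least regularity under which Theorem \ref{main}(i) holds is not determined here.
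\item All our statements concern exact arithmetic. Rounding errors can delay MINRES when outliers are very small, and this effect needs a separate analysis.
\item It would be useful to have an analogue of Theorem \ref{out} for the BFBT preconditioners, whose observed outliers are large \cite{RSG}.
\end{itemize}

\end{document}
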